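\documentclass[11pt]{amsart}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bd}{\mathbf{d}}

\title{The sharp TV homogenization inequality for Bernoulli products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that replacing the parameters of each of two Bernoulli product measures by their average multiplies the total variation distance by at most $9/8$. The optimal constant in the Bernoulli homogenization inequality is therefore $8/9$, as conjectured by Kontorovich; the best lower bound in the literature was $0.1489$. In the limit where the two parameter sums approach each other, we show that the optimal constant in dimension $n$ is $1-\frac1{4n}+O(n^{-2})$. The proof uses threshold tests that omit a coordinate, together with an extension of Hoeffding's binomial comparison to randomized thresholds.
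\end{abstract}

\maketitle

\section{Introduction}

Let $\Ber(\bp)$ be the joint law of $n$ independent bits with means $\bp=(p_1,\dots,p_n)\in[0,1]^n$. Their sum $S_\bp$ is a \emph{Poisson binomial} variable. \emph{Homogenization} replaces every $p_i$ by $\bar p=\frac1n\sum_ip_i$. After this operation the sum is a sufficient statistic, with law $\Bin(n,\bar p)$. Homogenization is not induced by a Markov kernel, and it can increase the total variation distance. Kontorovich \cite{K1} proved that it does so by a bounded factor:
\begin{equation}\label{eq:homog}
\TV(\Ber(\bp),\Ber(\bq))\ \ge\ c\,\TV(\Bin(n,\bar p),\Bin(n,\bar q))
\end{equation}
holds with $c\approx0.0115$. He later obtained $c>0.1489$ \cite{K2}. An example with $n=2$ shows that $c$ cannot exceed $8/9$, and he conjectured in \cite{K1} that \eqref{eq:homog} holds with $c=8/9$. We prove this conjecture.

The distance on the right of \eqref{eq:homog} is attained by a threshold test, and our task is to find a test that does almost as well on the original pair. When the threshold is $1$ or $n$, a test of product form works. For the other thresholds we use a randomized threshold if the two means differ by at least $1$, and we linearize at $(\bp+\bq)/2$ if they differ by at most $1$.

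\medskip\noindent\textbf{Notation.}
The case $n=1$ is trivial, so we assume $n\ge2$ and put $N:=n-1$. We abbreviate
\[
T:=\TV(\Ber(\bp),\Ber(\bq)),\qquad
\bar T:=\TV(\Bin(n,\bar p),\Bin(n,\bar q)),\qquad
\Delta:=n|\bar p-\bar q|,
\]
\[
b_j(t):=\P(\Bin(N,t)=j),\qquad
B_{m,j}(t):=\P(\Bin(m,t)\ge j),\qquad
g(k):=B_{n,k}(\bar p)-B_{n,k}(\bar q).
\]
Recall that $B_{n,k}'=nb_{k-1}$. A pair $(\bp,\bq)$ is \emph{dominating} if $p_i\ge q_i$ for all $i$ and $\bp\ne\bq$.

Suppose that $\bar p>\bar q$. The binomial likelihood ratio is monotone, so $\bar T=\max_{1\le k\le n}g(k)$. We call the pair \emph{extreme} if $\bar T\in\{g(1),g(n)\}$, and \emph{central} otherwise. Pairs with $\bar q=0$ or $\bar p=1$ are extreme. For the remaining pairs, define the \emph{crossing point} $\chi$ by
\[
\bar p^{\,\chi}(1-\bar p)^{n-\chi}=\bar q^{\,\chi}(1-\bar q)^{n-\chi}.
\]
Then $\bar T=g(k)$ whenever $k-1\le\chi\le k$, and positivity of relative entropy gives $n\bar q<\chi<n\bar p$. In particular, a central pair has $1<\chi<n-1$ and $n\ge3$.

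The \emph{reflection} $(\bp,\bq)\mapsto(\one-\bq,\one-\bp)$ preserves $T$, $\bar T$, $\TV(S_\bp,S_\bq)$, $\Delta$ and domination. It exchanges $g(k)$ with $g(n+1-k)$ and $\chi$ with $n-\chi$. Finally, set
\[
K_n:=\Bigl(1+\frac1{4nN}\Bigr)^{N}\quad(n\ge2),\qquad
A_n:=\Bigl(\frac{2N}{2N-1}\Bigr)^{2N-1}\Bigl(\frac Nn\Bigr)^{N}\quad(n\ge3).
\]
Note that $K_2=9/8$ and $1/K_n\ge e^{-1/(4n)}\ge1-\frac1{4n}$.

\medskip\noindent\textbf{Main results.}
We give one estimate for each of the three regimes. The constant $8/9$ comes from the first.

\begin{theorem}\label{thm:extreme}
Every extreme dominating pair satisfies $T\ge\bar T/K_n$.
\end{theorem}

\begin{theorem}\label{thm:near}
Every central dominating pair with $\Delta\le1$ satisfies
\[
T\ \ge\ \frac{1-0.088\,(1-\frac1n)\,\Delta^2}{A_n}\;\bar T .
\]
Moreover, $A_n\le K_n$ for all $n\ge3$.
\end{theorem}

In the third regime it is enough to observe the sum, and domination is not needed.

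\begin{theorem}\label{thm:far}
Every central pair with $\Delta\ge1$ satisfies $T\ge\TV(S_\bp,S_\bq)\ge0.89\,\bar T$.
\end{theorem}

Together, these estimates settle the conjecture.

\begin{theorem}\label{thm:main}
For every $n$ and all $\bp,\bq\in[0,1]^n$,
\[
\TV(\Ber(\bp),\Ber(\bq))\ \ge\ \frac89\,\TV(\Bin(n,\bar p),\Bin(n,\bar q)).
\]
The constant is optimal for $n=2$, and for no other $n$.
\end{theorem}

\begin{proof}
We may assume $\bar p>\bar q$. We first reduce to a dominating pair. Put
\[
\theta:=\frac{\Delta}{\sum_i(p_i-q_i)_+}\in(0,1],\qquad p_i':=q_i+\theta\,(p_i-q_i)_+ .
\]
Consider the following kernel, acting independently on the coordinates. If $p_i>q_i$, it keeps the $i$th bit with probability $\theta$. In all other cases it replaces that bit by a fresh $\Ber(q_i)$ bit. This kernel fixes $\Ber(\bq)$ and sends $\Ber(\bp)$ to $\Ber(\bp')$. Hence passing to the dominating pair $(\bp',\bq)$ does not increase $T$. It leaves $\bar p$ and $\bar q$ unchanged.

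So let the pair be dominating. For $n=2$ it is extreme, and Theorem~\ref{thm:extreme} gives $T\ge\frac89\bar T$. For $n\ge3$ we show that $T\ge0.8895\,\bar T$; note that $0.8895>8/9$. Extreme pairs are covered by $1/K_n\ge11/12$, and central pairs with $\Delta\ge1$ by Theorem~\ref{thm:far}. For central pairs with $\Delta\le1$, Theorem~\ref{thm:near} gives
\[
T/\bar T\ \ge\ (0.912+0.088/n)/A_n .
\]
For $n\ge7$ the right side is at least
\[
\Bigl(0.912+\frac{0.088}n\Bigr)\Bigl(1-\frac1{4n}\Bigr)=0.912-\frac{0.14}{n}-\frac{0.022}{n^2}>0.891 .
\]
The four remaining values are as follows.
\[
\begin{array}{c|cccc}
n&3&4&5&6\\ \hline
\text{upper bound on }A_n&1.054&1.050&1.044&1.038\\
\text{lower bound on }(0.912+0.088/n)/A_n&0.893&0.8895&0.890&0.892
\end{array}
\]
Optimality for $n=2$ was shown in \cite{K1}, and is also the case $n=2$ of Lemma~\ref{lem:example}.
\end{proof}

When the two means are close, the loss vanishes as the dimension grows, and we can identify the rate.

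\begin{corollary}\label{cor:local}
If $\bp,\bq\in[0,1]^n$ and $\Delta\le1$, then
\[
T\ \ge\ \Bigl(1-\frac1{4n}\Bigr)\Bigl(1-\frac{\Delta^2}{11}\Bigr)\bar T .
\]
The coefficient $1/4$ is optimal:
\[
\lim_{\delta\downarrow0}\ \inf\bigl\{T/\bar T:\ \bp,\bq\in[0,1]^n,\ 0<\Delta\le\delta\bigr\}=1-\frac1{4n}+O(n^{-2}).
\]
\end{corollary}

\begin{proof}
The reduction to dominating pairs preserves $\Delta$, so the inequality follows from Theorems~\ref{thm:extreme} and~\ref{thm:near}. Lemma~\ref{lem:example} gives the matching upper bound on the limit.
\end{proof}

\medskip\noindent\textbf{Remark and open problems.}
For nonempty $I\subseteq[n]:=\{1,\dots,n\}$, let $\delta_I$ be the value of $\bar T$ for the subvectors of $\bp,\bq$ indexed by $I$. Given a partition of $[n]$ into nonempty sets $I,J$, homogenize each block separately and apply Theorem~\ref{thm:main} to the resulting pair. Coupling the two blocks independently then gives
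\[
\delta_{[n]}\le\tfrac98\,(\delta_I+\delta_J-\delta_I\delta_J).
\]
This improves the bound $2(\delta_I+\delta_J)$ of \cite[Lemma 1.4]{K1}. A second conjecture in \cite{K1} is that the factor $9/8$ can be removed here; we do not prove it. We also do not know whether the asymptotic formula in Corollary~\ref{cor:local} holds without a restriction on $\Delta$.

\medskip\noindent\textbf{Related work.}
The proof of \eqref{eq:homog} in \cite{K1} splits the coordinates by the sign of $p_i-q_i$ and compares both sides with a proxy built from means and variances. The inequality was extended to arbitrary product measures in \cite{K2}, and the $f$-divergences that obey such an inequality are characterized in \cite{K3}. Our argument is specific to Bernoulli factors and makes no claim about the constant for larger alphabets. Analytic estimates of the distance between products, up to universal factors, appear in \cite{K0,Smirnov,AVKZ}. The binomial approximation bounds of \cite{Ehm,Roos} control the effect of homogenization on $S_\bp$ additively.

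Several of our ingredients come from earlier work. Dominating pairs and the leave-one-out formula for derivatives are used in \cite{K1}. An expansion in odd-order terms about the midpoint appears in \cite[Lemmas 6 and 8]{K2}. There the remainder is estimated in $L^2$, whereas we bound it by the linear term itself. Lemma~\ref{lem:random} adapts the extremal argument of Hoeffding \cite{Hoeffding}. The use of Newton's inequalities for Poisson binomials goes back at least to Samuels \cite{Samuels}; see also the survey \cite{TT}. The single crossing property in Lemma~\ref{lem:deriv} is a standard consequence of relative log-concavity \cite{Whitt}. Integral formulas for the distance between two binomials are given in \cite{AJ}.

\section{Proofs}

We use two classical facts about a sum $S$ of $m$ independent Bernoulli variables with $\E S=\nu$.

\smallskip\noindent\emph{Hoeffding's comparison} \cite[Theorem 4]{Hoeffding}. For integers $j$,
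\begin{equation}\label{eq:hoeffding}
\P(S\ge j)\ge B_{m,j}(\nu/m)\ \text{ if }j\le\nu,\qquad
\P(S\ge j)\le B_{m,j}(\nu/m)\ \text{ if }j\ge\nu+1 .
\end{equation}

\noindent\emph{Newton's inequalities} \cite[Theorem 51]{HLP}. The sequence $\P(S=j)/\binom mj$, $0\le j\le m$, is log-concave. Its support is an interval. Hence $j\mapsto\P(S=j)/\P(\Bin(m,t)=j)$ is unimodal for every $t\in(0,1)$.

\subsection{Proof of Theorem \ref{thm:extreme}}

By reflection we may assume $\bar T=g(1)$. Relabel the coordinates so that $q_1=\min_iq_i$, and put
\[
d_i:=p_i-q_i,\qquad \bar d:=\bar p-\bar q,\qquad \alpha:=1-q_1,\qquad \beta:=1-\bar q .
\]
Then $0<\bar d\le\beta\le\alpha\le1$, while $0\le d_i\le\alpha$ and $\alpha+q_i\ge1$ for all $i$. The function
\[
f(x):=\prod_{i=1}^n\Bigl(1-\frac{x_i}{\alpha+q_i}\Bigr),\qquad x\in\{0,1\}^n,
\]
therefore takes values in $[0,1]$. Comparing its expectations under $\Ber(\bq)$ and $\Ber(\bp)$, and using the AM--GM inequality, we get
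\[
T\ \ge\ \frac{\alpha^n-\prod_i(\alpha-d_i)}{\prod_i(\alpha+q_i)}\ \ge\ \frac{\alpha^n-(\alpha-\bar d)^n}{\prod_i(\alpha+q_i)} .
\]
The quantity $(t^n-(t-\bar d)^n)/t^N=\bar d\sum_{j=0}^N(1-\bar d/t)^j$ increases with $t\ge\bar d$. Thus
\[
\bar T=\beta^n-(\beta-\bar d)^n\le(\beta/\alpha)^N\bigl(\alpha^n-(\alpha-\bar d)^n\bigr).
\]
Let $z:=\sum_i(q_i-q_1)=n(\alpha-\beta)$. Then $\beta/\alpha\le1-z/n$. Since $\alpha+q_1=1$, AM--GM applied to the other $N$ factors gives $\prod_i(\alpha+q_i)\le(1+z/N)^N$. Hence
\begin{equation}\label{eq:Kn}
\frac{\bar T}{T}\le\Bigl(1-\frac zn\Bigr)^N\Bigl(1+\frac zN\Bigr)^N=\Bigl(1+\frac{z(1-z)}{nN}\Bigr)^N\le K_n ,
\end{equation}
which proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:near}}

For $f:\{0,1\}^n\to\{0,1\}$, let $F_f(\br)$ be the expectation of $f$ under $\Ber(\br)$. This polynomial is affine in each $r_i$. For $\bd\in[0,\infty)^n$, write $\partial_\bd:=\sum_id_i\,\partial/\partial r_i$ and define
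\[
\Lambda(\br,\bd):=\max\bigl\{\partial_\bd F_f(\br):\ f:\{0,1\}^n\to\{0,1\}\text{ is coordinatewise nondecreasing}\bigr\}.
\]
Every such $f$ satisfies $0\le\partial_\bd F_f(\br)\le\Lambda(\br,\bd)$. The main step is an infinitesimal form of the theorem.

\begin{lemma}\label{lem:deriv}
Let $n\ge3$, let $\br\in[0,1]^n$ satisfy $1<\sum_ir_i<n-1$, and let $\bd\in[0,\infty)^n$. Then
\[
\Lambda(\br,\bd)\ \ge\ \frac{\sum_id_i}{A_n}\,\max_jb_j(\bar r).
\]
Moreover, $A_n\le K_n$.
\end{lemma}

\begin{proof}
By homogeneity assume $\sum_id_i=1$, and write $\Lambda=\Lambda(\br,\bd)$. Let $\mu:=\sum_ir_i=m+x$, where $m$ is an integer and $0\le x<1$. Then $1\le m\le N-1$ and $\max_jb_j(\bar r)=b_m(\bar r)$. Denote by $S^{i}$ and $S^{il}$ the sum $S_\br$ with the indicated summands removed. Let $W$ be the mixture with probabilities
\[
W_j:=\P(W=j):=\sum_id_i\,\P(S^i=j),\qquad 0\le j\le N .
\]

\smallskip\noindent\emph{Three families of tests.}
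We claim that for $0\le j\le N$,
\begin{equation}\label{eq:three}
W_j\le\Lambda,\qquad jW_j\le\mu\Lambda,\qquad (N-j)W_j\le(n-\mu)\Lambda .
\end{equation}
If $f$ indicates that the sum of all bits exceeds $j$, then $\partial_\bd F_f(\br)=W_j$. This gives the first inequality. Omitting bit $l$ from that sum gives, for every integer $j$,
\begin{equation}\label{eq:omit}
\sum_{i\ne l}d_i\,\P(S^{il}=j)\le\Lambda .
\end{equation}
Counting the ones and the zeros on the event $\{S^i=j\}$ shows that
\[
\sum_{l\ne i}r_l\,\P(S^{il}=j-1)=j\,\P(S^i=j),\qquad
\sum_{l\ne i}(1-r_l)\,\P(S^{il}=j)=(N-j)\,\P(S^i=j).
\]
The second inequality in \eqref{eq:three} follows by summing \eqref{eq:omit}, at $j-1$, with weights $r_l$. The third follows by summing \eqref{eq:omit}, at $j$, with weights $1-r_l$.

\smallskip\noindent\emph{The mixture is a Poisson binomial.}
For $\operatorname{Im}z>0$, the generating function of $W$ equals
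\[
\prod_{l}(1-r_l+r_lz)\cdot\sum_i\frac{d_i}{1-r_i+r_iz}.
\]
The numbers $1-r_i+r_iz$ are nonzero and have arguments in $[0,\arg z]$. Their reciprocals lie in a sector of angle less than $\pi$, so the expression does not vanish. The generating function thus has only real zeros, nonnegative coefficients and degree at most $N$. It is therefore a product of $N$ factors $1-s+sz$ with $s\in[0,1]$. So $W$ is distributed as a sum of $N$ independent Bernoulli variables, and
\[
\E W=\mu-\sum_id_ir_i\in[m-1,m+1].
\]

\smallskip\noindent\emph{Matching tails with binomials.}
For $1\le j\le N$ define $\tau_j\in[0,1]$ by $\P(W\ge j)=B_{N,j}(\tau_j)$. Put $\tau_0:=1$ and $\tau_{N+1}:=0$. We check that $\tau_j\ge\tau_{j+1}$. This is clear unless $1\le j<N$ and $t:=\tau_{j+1}\in(0,1)$. In that case $W$ and $\Bin(N,t)$ give equal mass to $\{0,\dots,j\}$, and also to its complement. So $W_i/b_i(t)\ge1$ for some $i\le j$ and for some $i>j$. This ratio is unimodal by Newton's inequalities, whence $W_j\ge b_j(t)$. Thus $\P(W\ge j)\ge B_{N,j}(t)$, that is, $\tau_j\ge t$.

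Since $W_j=B_{N,j}(\tau_j)-B_{N,j+1}(\tau_{j+1})$ and binomial tails are nondecreasing in the parameter,
\begin{equation}\label{eq:tile}
W_j\ge b_j(t)\qquad\text{for }\tau_{j+1}\le t\le\tau_j,\quad 0\le j\le N .
\end{equation}
Applying \eqref{eq:hoeffding} to $W$, or the conventions for $\tau_0$ and $\tau_{N+1}$, we also have
\begin{equation}\label{eq:locate}
\tau_{m+2}\le\frac{m+1}N,\qquad \tau_{m-1}\ge\frac{m-1}N .
\end{equation}

\smallskip\noindent\emph{Choosing a test.}
Define
\[
t_-:=\frac m{n-x},\qquad t_+:=\frac{\mu}{N+x}.
\]
These satisfy $\frac{m-1}N\le t_-\le\bar r\le t_+\le\frac{m+1}N$, and they are chosen so that
\begin{equation}\label{eq:balance}
\frac{m+1}\mu\,b_{m+1}(t_+)=b_m(t_+),\qquad
\frac{n-m}{n-\mu}\,b_{m-1}(t_-)=b_m(t_-).
\end{equation}
We claim that
\begin{equation}\label{eq:min}
\Lambda\ge\min\{b_m(t_-),b_m(t_+)\}.
\end{equation}
Recall that $b_j$ increases on $[0,j/N]$ and decreases on $[j/N,1]$. There are three cases.

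If $[\tau_{m+1},\tau_m]$ and $[t_-,t_+]$ share a point $t$, then $\Lambda\ge W_m\ge b_m(t)$. This implies \eqref{eq:min}.

If $\tau_{m+1}>t_+$, take $t:=\min\{\tau_{m+1},\frac{m+1}N\}$. By \eqref{eq:locate} and \eqref{eq:tile}, $W_{m+1}\ge b_{m+1}(t)\ge b_{m+1}(t_+)$. The second inequality in \eqref{eq:three}, with \eqref{eq:balance}, gives $\Lambda\ge b_m(t_+)$.

If $\tau_m<t_-$, take $t:=\max\{\tau_m,\frac{m-1}N\}$. In the same way, $W_{m-1}\ge b_{m-1}(t)\ge b_{m-1}(t_-)$. The third inequality in \eqref{eq:three}, with \eqref{eq:balance}, gives $\Lambda\ge b_m(t_-)$.

\smallskip\noindent\emph{The constant.}
Substitution gives
\[
\frac{b_m(\bar r)}{b_m(t_-)}=\Bigl(1-\frac xn\Bigr)^N\Bigl(1+\frac xm\Bigr)^m,\qquad
\frac{b_m(\bar r)}{b_m(t_+)}=\Bigl(1-\frac{1-x}n\Bigr)^N\Bigl(1+\frac{1-x}{N-m}\Bigr)^{N-m}.
\]
Both $m$ and $N-m$ lie in $[1,N-1]$, and $(1+s/j)^j$ is nondecreasing in $j$ for $s\ge0$. So both ratios are at most
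\[
\max_{0\le s\le1}\Bigl(1-\frac sn\Bigr)^N\Bigl(1+\frac s{N-1}\Bigr)^{N-1}.
\]
The function being maximized is log-concave. Its stationary point is $s=\frac{N-1}{2N-1}$, where its value is $A_n$. With \eqref{eq:min}, this proves the bound on $\Lambda$. Replacing $N-1$ by $N$ in the last display and using the identity in \eqref{eq:Kn} shows that $A_n\le K_n$.
\end{proof}

The next two lemmas compare $T$ and $\bar T$ with their linearizations at the midpoint.

\begin{lemma}\label{lem:taylor}
Let $(\bp,\bq)$ be dominating with $\Delta\le1$, and put $\br:=(\bp+\bq)/2$ and $\bd:=\bp-\bq$. Then
\[
T\ge\bigl(1-0.088\,(1-\tfrac1n)\,\Delta^2\bigr)\,\Lambda(\br,\bd).
\]
\end{lemma}

\begin{proof}
Let $f$ attain $\Lambda=\Lambda(\br,\bd)$, and put $F=F_f$. For $E\subseteq[n]$, write $d_E:=\prod_{i\in E}d_i$ and $\partial_E:=\prod_{i\in E}\partial/\partial r_i$. Since $F$ is affine in each variable, Taylor's formula at $\br$ gives
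\[
F(\bp)-F(\bq)=\sum_{|E|\text{ odd}}2^{1-|E|}d_E\,\partial_EF(\br)
=\Lambda+\sum_{j\ge1}\frac{2^{-2j}}{2j+1}\sum_{|E|=2j}d_E\,\partial_\bd\partial_EF(\br).
\]
Fix $E$ with $|E|=2j\ge2$. For $\xi\in\{0,1\}^E$, let $f_\xi$ be obtained from $f$ by fixing the bits in $E$ to be $\xi$. Then $\partial_EF=\sum_\xi(-1)^{\sum_i\xi_i}F_{f_\xi}$, and exactly $2^{2j-1}$ of the signs are negative. Each $f_\xi$ is a nondecreasing function on $\{0,1\}^n$, so $0\le\partial_\bd F_{f_\xi}(\br)\le\Lambda$. Therefore
\[
\partial_\bd\partial_EF(\br)\ge-2^{2j-1}\Lambda .
\]
By Maclaurin's inequality \cite[Theorem 52]{HLP},
\[
\sum_{|E|=2j}d_E\le\binom n{2j}\Bigl(\frac\Delta n\Bigr)^{2j}\le\Bigl(1-\frac1n\Bigr)\frac{\Delta^2}{(2j)!}.
\]
The lemma follows, because $T\ge F(\bp)-F(\bq)$ and $\sum_{j\ge1}\frac1{2\,(2j+1)!}=\frac{\sinh1-1}2<0.088$.
\end{proof}

\begin{lemma}\label{lem:midpoint}
For a central pair, put $\rho:=(\bar p+\bar q)/2$. Then $1<n\rho<n-1$ and
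\[
\bar T\le\Delta\max_jb_j(\rho).
\]
\end{lemma}

\begin{proof}
By reflection assume $\rho\le1/2$, so that $n\rho\le n/2<n-1$. Let $h:=(\bar p-\bar q)/2<\rho$. For $0\le s\le h$ put
\[
\alpha=\alpha(s):=\artanh\frac s\rho,\qquad \beta=\beta(s):=\artanh\frac s{1-\rho}.
\]
For $s>0$, the crossing point of the parameters $\rho\pm s$ is $\chi(s)=n\beta/(\alpha+\beta)\le n/2$.

We first show that $\chi(s)>1$, or equivalently that $\psi:=\alpha-N\beta$ is negative on $(0,h]$. We have $\psi(0)=0$, and $\psi(h)<0$ because the pair is central. The derivative $\psi'(s)$ has the sign of
\[
\rho(1-\rho)(1-n\rho)+\bigl(N(1-\rho)-\rho\bigr)s^2,
\]
which increases with $s$. It follows that $\psi'(0)<0$, that is, $n\rho>1$. It also follows that $\psi$ first decreases and then possibly increases. So $\psi<0$ on $(0,h]$.

Now let
\[
V(s):=\max_k\bigl(B_{n,k}(\rho+s)-B_{n,k}(\rho-s)\bigr).
\]
This function is Lipschitz, with $V(0)=0$ and $V(h)=\bar T$. Fix a point $s\in(0,h)$ where it is differentiable. Put $j:=\lfloor\chi(s)\rfloor$ and $l:=N-j$; both are at least $1$. The maximum is attained at $k=j+1$, so
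\[
V'(s)=n\bigl(b_j(\rho+s)+b_j(\rho-s)\bigr)=2n\,b_j(\rho)\,\frac{\cosh(j\alpha-l\beta)}{\cosh^j\alpha\,\cosh^l\beta}.
\]
Here we used $1\pm\tanh t=e^{\pm t}/\cosh t$. The inequalities $j\le\chi(s)\le j+1$ say that $-\alpha\le j\alpha-l\beta\le\beta$. Hence the last numerator is at most $\max(\cosh\alpha,\cosh\beta)$, and the fraction is at most $1$. Integrating over $[0,h]$ and using $2nh=\Delta$ completes the proof.
\end{proof}

To prove Theorem~\ref{thm:near}, take $\br=(\bp+\bq)/2$ and $\bd=\bp-\bq$. By Lemma~\ref{lem:midpoint}, the hypothesis of Lemma~\ref{lem:deriv} holds, and these two lemmas give $\Lambda(\br,\bd)\ge\bar T/A_n$. Now apply Lemma~\ref{lem:taylor}.\qed

\subsection{Proof of Theorem \ref{thm:far}}

Hoeffding's comparison says nothing about the threshold $k$ when the mean lies strictly between $k-1$ and $k$. By randomizing the threshold, we can move this gap to $(k-1+x,\,k+x)$. For $1\le k\le n-1$ and $x,y\in(0,1)$, define
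\[
\varphi_{k,y}(s):=(1-y)\one\{s\ge k\}+y\one\{s\ge k+1\},\qquad
\omega_k(x):=\frac{x\,k\,(n-k-x)}{(1-x)(k-1+x)(n-k)} .
\]

\begin{lemma}\label{lem:random}
Let $\br\in[0,1]^n$, $\mu:=\sum_ir_i$, $Z\sim\Bin(n,\mu/n)$ and $\varphi:=\varphi_{k,y}$.
\begin{enumerate}
\item[(a)] If $\mu=k-1+x$ and $\frac y{1-y}\ge\omega_k(x)$, then $\E\varphi(S_\br)\le\E\varphi(Z)$.
\item[(b)] If $\mu\ge k+x$ and $\frac y{1-y}\le\omega_k(x)$, then $\E\varphi(S_\br)\ge\E\varphi(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Among the maximizers of $\E\varphi(S_\br)$ on the compact set $\{\br\in[0,1]^n:\sum_ir_i=\mu\}$, choose one that minimizes $\sum_ir_i^2$. We show that its coordinates are all equal.

Fix two indices $i\ne l$, and let $S'$ be the sum of the other bits. When $r_i+r_l$ and the other coordinates are held fixed, $\E\varphi(S_\br)$ equals a constant plus $r_ir_lD$, where
\[
D=(1-y)\bigl[\P(S'=k-2)-\P(S'=k-1)\bigr]+y\bigl[\P(S'=k-1)-\P(S'=k)\bigr].
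\]
Averaging two unequal coordinates increases their product and decreases the sum of squares. Our choice of $\br$ therefore implies
\begin{equation}\label{eq:D}
D<0\quad\text{whenever }r_i\ne r_l .
\end{equation}
If two unequal coordinates both lay in $(0,1)$, then by \eqref{eq:D} moving them apart would increase $\E\varphi(S_\br)$. So all coordinates in $(0,1)$ have a common value $a$. Their number $M$ is positive, since $\mu$ is not an integer. Let $\pi$ be the mass function of $\Bin(M-1,a)$.

Suppose that exactly $v\ge1$ coordinates equal $1$. Then $Ma=j+x$ with $j:=k-1-v\ge0$. Since $Ma<j+1$, the function $\pi$ is nonincreasing on $\{j,j+1,\dots\}$. For a pair of coordinates with values $1$ and $a$, the variable $S'-(v-1)$ has mass function $\pi$. So
\[
D=(1-y)\bigl[\pi(j)-\pi(j+1)\bigr]+y\bigl[\pi(j+1)-\pi(j+2)\bigr]\ge0,
\]
contrary to \eqref{eq:D}. Hence no coordinate equals $1$, and $a=\mu/M$.

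Suppose that some coordinate equals $0$, so that $k\le M\le n-1$. For a pair with values $0$ and $a$, the variable $S'$ has mass function $\pi$. Computing the ratios $\pi(k-2)/\pi(k-1)$ and $\pi(k)/\pi(k-1)$, we find
\[
D=M\pi(k-1)\left[\frac{y(1-x)}{k(M-\mu)}-\frac{(1-y)x}{\mu(M-k+1)}\right].
\]
Since
\[
\frac{M-\mu}{M-k+1}=1-\frac x{M-k+1}\le\frac{n-k-x}{n-k},
\]
the hypothesis on $y$ gives $D\ge0$, again contrary to \eqref{eq:D}. Thus $M=n$.

(b) If $\mu\ge k+1$, apply \eqref{eq:hoeffding} to both thresholds. Otherwise $\mu=k+x'$ with $x\le x'<1$. The function $\omega_k$ is nondecreasing, because $x/(k-1+x)$ and $(n-k-x)/(1-x)$ are. Hence
\[
\frac{1-y}y\ge\frac1{\omega_k(x')}=\omega_{n-k}(1-x').
\]
The vector $\one-\br$ has sum $(n-k)-1+(1-x')$, and $1-\varphi_{k,y}(s)=\varphi_{n-k,1-y}(n-s)$. So part (a), applied to $\one-\br$, gives the claim.
\end{proof}

It remains to bound what the randomization costs for the binomial pair.

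\begin{lemma}\label{lem:cost}
Let $2\le k\le n-1$ and $0<x<1$. Suppose that $n\bar q=k-1+x$, $n\bar p\ge k+x$ and $\frac y{1-y}=\omega_k(x)$. Then
\[
(1-y)g(k)+y\,g(k+1)\ge0.89\,g(k).
\]
\end{lemma}

\begin{proof}
We must show that $\ell:=y\,(1-g(k+1)/g(k))$ is at most $0.11$. Put $L:=n-k\ge1$. From $g(j)=\int_{n\bar q}^{n\bar p}b_{j-1}(z/n)\,\mathrm dz$ we obtain
\[
\frac{g(k+1)}{g(k)}=\frac Lk\cdot\frac{z_*}{n-z_*},
\]
where $z_*$ is the mean of the density proportional to $z^{k-1}(n-z)^{L-1}$ on $[n\bar q,n\bar p]$.

Restricting this density to $[n\bar q,n\bar q+1]$ can only decrease its mean. On that interval $z<k+1$, so its logarithmic derivative satisfies
\[
\frac{k-1}z-\frac{L-1}{n-z}\ge\frac13-1=-\frac23 .
\]
The restricted density therefore dominates, in likelihood ratio order, the density proportional to $e^{-2z/3}$ on the same interval. Using $e^{2/3}>37/19$, we conclude that
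\[
z_*\ \ge\ n\bar q+\frac32-\frac1{e^{2/3}-1}\ \ge\ n\bar q+\frac49\ =\ k-\zeta,\qquad\text{where }\zeta:=\frac59-x .
\]
If $\zeta\le0$, then $\ell\le0$. So assume $\zeta>0$, and set $u:=1/L$ and $\kappa:=1+2u\le3$. Since $k\ge2$,
\begin{equation}\label{eq:ratio}
1-\frac{g(k+1)}{g(k)}\le\frac{(1/k+u)\,\zeta}{1+u\zeta}\le\frac{\kappa\zeta}{2(1+u\zeta)} .
\end{equation}
If $x>1/2$, then $\zeta<1/18$, and \eqref{eq:ratio} gives $\ell\le1/12$.

Now let $x\le1/2$. Either $u=1$, or $u\le1/2$ and $\kappa x\le1$. In both cases,
\[
1+2x-\kappa x^2-(1-ux)(1+\kappa x)=(1-u)\,x\,(1-\kappa x)\ge0 .
\]
Solving for $y$ and using $k\ge2$ again, we get
\[
y=\frac{x(1-ux)}{1-ux^2-(1-x)^2/k}\le\frac{2x(1-ux)}{1+2x-\kappa x^2}\le\frac{2x}{1+\kappa x}.
\]
With \eqref{eq:ratio}, this shows that $\ell\le1/H(u)$, where
\[
H(t):=\Bigl(\frac1\zeta+t\Bigr)\Bigl(1+\frac1{(1+2t)x}\Bigr).
\]
Since $x+\zeta=5/9$, we have $x\zeta\le25/324$. Hence, for $0\le t\le1$,
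\[
H'(t)=1-\frac{2-\zeta}{(1+2t)^2x\zeta}<0 .
\]
By the Cauchy--Schwarz inequality,
\[
H(u)\ge H(1)=\Bigl(1+\frac1\zeta\Bigr)\Bigl(1+\frac1{3x}\Bigr)\ge\Bigl(1+\frac1{\sqrt{3x\zeta}}\Bigr)^2\ge\Bigl(1+\frac{\sqrt{108}}{5}\Bigr)^2>9.4 .
\]
Thus $\ell<1/9.4<0.11$.
\end{proof}

We can now prove Theorem~\ref{thm:far}. Its first inequality is data processing. For the second, choose an integer $k\in[2,n-1]$ with $k-1\le\chi\le k$, so that $\bar T=g(k)$. If $n\bar q\le k-1$ and $n\bar p\ge k$, then \eqref{eq:hoeffding} gives
\[
\TV(S_\bp,S_\bq)\ge\P(S_\bp\ge k)-\P(S_\bq\ge k)\ge g(k)=\bar T .
\]
Otherwise $n\bar q>k-1$ or $n\bar p<k$. Reflection, with $k$ replaced by $n+1-k$, exchanges these two cases, so we may assume the first. Since $n\bar q<\chi\le k$, we can write $n\bar q=k-1+x$ with $0<x<1$. The assumption $\Delta\ge1$ gives $n\bar p\ge k+x$. Define $y$ by $y/(1-y)=\omega_k(x)$. Apply Lemma~\ref{lem:random}(a) to $\bq$ and Lemma~\ref{lem:random}(b) to $\bp$. As $0\le\varphi_{k,y}\le1$, we obtain
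\[
\TV(S_\bp,S_\bq)\ge\E\varphi_{k,y}(S_\bp)-\E\varphi_{k,y}(S_\bq)\ge(1-y)g(k)+y\,g(k+1).
\]
By Lemma~\ref{lem:cost}, the right side is at least $0.89\,\bar T$.\qed

\appendix

\section{Pairs whose distance increases under homogenization}

For $n=2$, the following example is the one in \cite{K1}, up to complementing the bits and rescaling $\varepsilon$.

\begin{lemma}\label{lem:example}
Fix $n\ge2$, let $a:=1/(2N)$, and put
\[
\bq:=(0,a,\dots,a),\qquad \bp:=\bq+\varepsilon\,\bigl(\tfrac12,\,a(1-a),\dots,a(1-a)\bigr).
\]
Then
\[
\liminf_{\varepsilon\downarrow0}\frac{\bar T}{T}\ \ge\ \Bigl(1-\frac1{4N}\Bigr)\Bigl(1+\frac1{n(2N-1)}\Bigr)^N .
\]
The right side equals $9/8$ for $n=2$, and is $1+\frac1{4n}+O(n^{-2})$ as $n\to\infty$.
\end{lemma}

\begin{proof}
We have $T=\sum_x(\Ber(\bq)(x)-\Ber(\bp)(x))_+$. Points with $x_1=1$ contribute nothing. If $x_1=0$ and $x$ has $j$ ones, then
\[
\frac{\mathrm d}{\mathrm d\varepsilon}\Big|_{\varepsilon=0}\log\Ber(\bp)(x)=-\frac12+j(1-a)-(N-j)a=j-1 .
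\]
So only the origin contributes to first order, and $T=\varepsilon(1-\frac1{2N})^N+O(\varepsilon^2)$. On the other hand, $\bar q=\frac1{2n}$ and $\Delta=\varepsilon(1-\frac1{4N})$. Therefore
\[
\bar T\ge g(1)=\varepsilon\Bigl(1-\frac1{4N}\Bigr)\Bigl(1-\frac1{2n}\Bigr)^N+O(\varepsilon^2).
\]
The claim follows from $(1-\frac1{2n})/(1-\frac1{2N})=1+\frac1{n(2N-1)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AJ}
J.~A. Adell and P.~Jodr\'a,
\emph{Exact Kolmogorov and total variation distances between some familiar discrete distributions},
J. Inequal. Appl. (2006), Art. ID 64307.

\bibitem{AVKZ}
A.~Avital, A.~Kontorovich, R.~Vershynin and G.~Zou,
\emph{Total variation distance between product distributions: an analytic proxy},
arXiv:2609.21049, 2026.

\bibitem{Ehm}
W.~Ehm,
\emph{Binomial approximation to the Poisson binomial distribution},
Statist. Probab. Lett. \textbf{11} (1991), 7--16.

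\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood and G.~P\'olya,
\emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{Hoeffding}
W.~Hoeffding,
\emph{On the distribution of the number of successes in independent trials},
Ann. Math. Statist. \textbf{27} (1956), 713--721.

\bibitem{K0}
A.~Kontorovich,
\emph{On the tensorization of the variational distance},
Electron. Commun. Probab. \textbf{30} (2025), 1--10.

\bibitem{K1}
A.~Kontorovich,
\emph{TV homogenization inequalities},
arXiv:2601.04079, 2026.

\bibitem{K2}
A.~Kontorovich,
\emph{A homogenization principle for total variation},
arXiv:2604.03882, 2026.

\bibitem{K3}
A.~Kontorovich,
\emph{A local-to-global principle for $f$-divergence homogenization},
arXiv:2610.31164, 2026.

\bibitem{Roos}
B.~Roos,
\emph{Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion},
Theory Probab. Appl. \textbf{45} (2001), 258--272.

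\bibitem{Samuels}
S.~M. Samuels,
\emph{On the number of successes in independent trials},
Ann. Math. Statist. \textbf{36} (1965), 1272--1278.

\bibitem{Smirnov}
G.~Smirnov,
\emph{TV between Bernoulli products, up to constants},
arXiv:2609.19222, 2026.

\bibitem{TT}
W.~Tang and F.~Tang,
\emph{The Poisson binomial distribution---old \& new},
Statist. Sci. \textbf{38} (2023), 108--119.

\bibitem{Whitt}
W.~Whitt,
\emph{Uniform conditional variability ordering of probability distributions},
J. Appl. Probab. \textbf{22} (1985), 619--633.

\end{thebibliography}

\end{document}
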